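# When Is Weight Negation a Symmetry? Identifying the Neurons of Generic GELU Transformers and Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The federated unlearning method NoT multiplies a layer by −1 and relies on the result still being a layer of some optimal model. Its authors conjectured that this holds approximately for ReLU-like activations. We show that the conjecture can fail without skip connections, and that it holds in residual networks with two-layer blocks and no normalization. For almost all weights of such a network, *any set of neurons can be negated, and the later layers adjusted, without changing the function*.

We then prove a converse for exact GELU in architectures that may contain softmax attention and layer normalization. A neuron that is non-constant, unduplicated and has a nonzero gradient must reappear, up to sign, in every such network computing the same function. This yields all symmetries of generic residual networks with GELU and, under a crossing condition, with ReLU. It also applies to generic pre-norm GELU transformers of any depth with a pooled head, an onto embedding and MLPs wider than the stream. Among transformers of the same shape, the function determines the stream entering each MLP up to one common orthogonal map. It determines the neurons of every block but the last up to permutation.

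## 1. Introduction

Federated unlearning removes a participant's influence from a trained model. Khalil et al. [1] propose to negate a layer and then fine-tune. In their account, negation destroys the co-adaptation between layers while leaving each layer individually optimal. They call such a perturbation *layer-wise optimality preserving* (LWOP). They prove this property for odd, even and sigmoid-like activations, conjecture an approximate version for ReLU-like ones, and suggest looking for other LWOP perturbations.

Both problems lead to a basic question: *which changes to a layer can the rest of a network absorb?* An answer requires knowing which networks compute the same function. This is understood for tanh networks and, in part, for plain ReLU networks. We address it for networks with residual connections, normalization and attention. Our **contributions** are as follows:

- **A symmetry (Theorem 1).** For ReLU, GELU, SiLU and softplus, almost every unnormalized residual network with $n$ neurons has $2^n$ equivalent *twins*, one for each set of negated neurons. Without skip connections, negation can irreparably lose over half of the target's variance.
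- **A converse for GELU (Theorem 2).** Consider networks built from GELU units, arithmetic, exponentials and logarithms. Under three explicit conditions on a neuron, the function determines that neuron up to sign. The competing network may have any size and shape.
- **A classification (Theorem 3).** For almost all GELU residual networks, twins and permutations account for all equivalent networks of the same shape, up to refactoring the linear maps. The same holds for ReLU, with rescalings added, under a crossing condition.
- **Identifiability of transformers (Theorem 4).** For almost all pooled pre-norm GELU transformers with an onto embedding and wide MLPs, the stream entering the MLPs is identifiable up to one orthogonal map. No neuron before the last block can be negated.

## 2. Related Work

**Identifiability.** Sussmann [2] treated shallow tanh networks, Fefferman [3] deep ones, and Vlačić and Bölcskei [4] tanh-type networks on arbitrary graphs with affine connections. For plain ReLU networks, Phuong and Lampert [5] and Rolnick and Kording [6] recover layers from the bending of activation boundaries, and our ReLU proof uses their idea. Further ReLU symmetries are studied in [7, 8]. For transformers, orthogonal invariance of the stream is known [9], and identifiability has been proved for attention networks without softmax [10]. *We know of no earlier identifiability theorem for deep networks combining MLPs, softmax attention and normalization.*

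**Negation.** It is known that negating a ReLU-like neuron changes its output by a linear term. In shallow networks this term can cancel or be supplied by extra neurons [11, 12, 13], and the effect of a linear skip connection on the loss landscape is studied in [14]. Our representation (3) uses the virtual weights of [15] and is a variant of Griewank's abs-normal form [16]. The substitution we apply to it is a loop transformation in the sense of control theory. *Theorem 1 absorbs the linear term with identity shortcuts alone and adds no parameters.*

**Functional transcendence.** Theorem 2 adapts Ax's argument with differential forms [17] from the exponential function to the Gaussian integral. The use of structure equations for such forms is in the spirit of [18].

## 3. Preliminaries

A continuous activation $\sigma$ is *ReLU-like* if $\sigma(z)-\sigma(-z)=z$. Examples are ReLU, SiLU, softplus and GELU. Throughout, GELU is $\sigma(z)=z\Phi(z)$, where $\Phi$ is the standard normal distribution function and $\varphi=\Phi'$.

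Two networks are *equivalent* if they compute the same function. We consider losses that depend only on this function. As in the appendix of [1], a layer is *optimal* if it is the corresponding layer of some minimizer. "Almost all" refers to Lebesgue measure on the weights.

A **residual network** has a stream $h_\ell\in\mathbb R^D$ and $L$ blocks of widths $m_\ell$:
$$h_0=Ex+e,\quad z_\ell=W_\ell h_{\ell-1}+b_\ell,\quad h_\ell=h_{\ell-1}+A_\ell\sigma(z_\ell)+c_\ell,\quad f=Uh_L+c. \tag{1}$$
Here $x\in\mathbb R^{d_{\rm in}}$, and $n=\sum_\ell m_\ell$ is the number of neurons.

A **pre-norm transformer** acts on tokens $x_t\in\mathbb R^{d_{\rm in}}$. With $\nu(h)=h/\sqrt{1+|h|^2}$ applied to each token,
$$\begin{aligned}y_{0,t}&=Ex_t+e_t,& h_\ell&=y_{\ell-1}+\mathrm{Att}_\ell(\nu(y_{\ell-1})),\\ z_{\ell,t}&=W_\ell\,\nu(h_{\ell,t})+b_\ell\in\mathbb R^m,& y_{\ell,t}&=h_{\ell,t}+A_\ell\sigma(z_{\ell,t})+c_\ell.\end{aligned}\tag{2}$$
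The output is $f=U\sum_t\nu(y_{L,t})+c$, and $\mathrm{Att}_\ell$ is multi-head softmax attention. After rescaling the stream and absorbing gains into the next layer, $\nu$ is RMSNorm with a positive stabilizer. LayerNorm is the same map on the centered subspace.

Eliminating the stream from (1) gives
$$z=Px+\beta+Nu,\qquad f=Qx+q+Ru,\qquad u=\sigma(z)\in\mathbb R^n, \tag{3}$$
where $N$ is strictly block lower triangular, with blocks $W_\ell A_j$ for $j<\ell$. We call $\omega=(P,\beta,N,Q,q,R)$ the **virtual weights**. Networks with the same virtual weights are equivalent for every activation. A change of basis of the stream is an example.

## 4. Negation as a Symmetry

### 4.1. The Need for Skip Connections

Let $x\sim N(0,I_k)$ and $f(x)=\sum_j\mathrm{ReLU}(x_j)$, so the identity matrix is an optimal first layer of a plain network. After negation, later layers see only $\mathrm{ReLU}(-x)$. Given this vector, the positive coordinates of $x$ are independent half-normal variables. Every choice of later layers therefore has squared error at least
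$$\frac k2\Big(1-\frac2\pi\Big)=\frac{\pi-2}{\pi-1}\operatorname{Var}f>\frac12\operatorname{Var}f.$$
Repeating neurons gives the same bound at any larger width.

### 4.2. Compensation Through the Stream

For $s\in\{\pm1\}^n$, let $S_\ell$ be the diagonal matrix of the signs in block $\ell$. Put
$$\Pi_\ell=\tfrac12(I-S_\ell),\qquad M_\ell=I+A_\ell\Pi_\ell W_\ell,\qquad T_\ell=M_\ell\cdots M_1,\qquad T_0=I.$$

**Theorem 1.** *Let $\theta$ be a residual network with a ReLU-like activation. Assume every $M_\ell$ is invertible, as holds for almost all $\theta$. Define the twin $\theta^s$ by keeping $E,e,c$ and setting*
$$W^s_\ell=S_\ell W_\ell T_{\ell-1},\quad b^s_\ell=S_\ell b_\ell,\quad A^s_\ell=T_\ell^{-1}A_\ell,\quad c^s_\ell=T_\ell^{-1}(c_\ell+A_\ell\Pi_\ell b_\ell),\quad U^s=UT_L.$$
*Then $\theta^s$ is equivalent to $\theta$, and its pre-activations are $S_\ell z_\ell$.* See Appendix A for the proof.

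If only block $\ell$ is negated, the twin contains the layer $(-W_\ell,-b_\ell)$ and leaves all earlier layers unchanged. The negated layer is therefore exactly optimal whenever $\theta$ is.

If $M_\ell$ is singular, first replace $A_\ell$ by $tA_\ell$. The polynomial $\det(I+tA_\ell W_\ell)$ is nonzero, so we may take $t$ arbitrarily close to 1. The negated layer then belongs to networks approximating $f$ arbitrarily well on compact sets. This proves the conjecture of [1] for these layers of architecture (1), for all weights.

## 5. Negation and Identifiability

### 5.1. Arbitrary GELU Architectures

A **GELU network** is a finite acyclic computation graph on a connected open set of inputs. Its gates are constants, sums, products, reciprocals, exponentials, logarithms and GELU units, each evaluated where it is real analytic. This covers convolutions, gating, softmax attention and layer normalization.

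An *intervention* adds a real number $a_i$ to the output of each unit $i$. A unit with pre-activation $z_i$ is **regular** if:

1. $z_i$ is not a constant function of the input;
2. no other unit of the same network has pre-activation $z_i$ or $-z_i$;
3. $\partial f/\partial a_i$, at $a=0$, is not identically zero.

Each condition can be certified by forward or backward passes on suitable inputs.

**Theorem 2.** *Let $\mathcal N$ and $\mathcal N'$ be equivalent GELU networks of any architectures.*

*(a) For every regular unit of $\mathcal N$, with pre-activation $z$, some unit of $\mathcal N'$ has pre-activation $z$ or $-z$.*

*(b) Suppose all units of $\mathcal N$ are regular and $\mathcal N'$ has no more units than $\mathcal N$. Then this matching is a bijection. If matched units receive the same sufficiently small interventions, the outputs remain equal, and matched pre-activations remain equal up to the same signs.*

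In particular, a network whose units are all regular cannot be reproduced exactly with fewer units. The proof constructs, for each neuron, a derivation that depends only on the functions involved, yet acts on every gate as differentiation with respect to that neuron. See Appendix B.

### 5.2. Residual Networks

A ReLU network is **crossing** if each zero set $Z_i=\{x:z_i(x)=0\}$ has a connected component $C_i$ such that $C_1,\dots,C_n$ pairwise intersect.

**Theorem 3.** *Fix an architecture (1) with GELU or ReLU. The following holds for almost all $\theta$ with GELU, and almost all crossing $\theta$ with ReLU.*

*A network $\theta'$ of this architecture is equivalent to $\theta$ if and only if its virtual weights are those of a twin $\theta^s$, up to permuting neurons within blocks and, for ReLU, rescaling them by positive factors. The $2^n$ twins are distinct modulo these operations.*

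No genericity is required of $\theta'$. The crossing condition holds on a nonempty open set of every architecture with $d_{\rm in},D\ge2$. It also holds if $E$ is onto, $\|A_\ell\|\|W_\ell\|<1$ for all $\ell$, and each of the pairs among $n\ge 2$ neurons takes all four strict sign patterns. Some condition is needed, because a ReLU neuron can be off everywhere for an open set of weights.

We can now list the changes to a layer that admit exact compensation.

**Corollary 1.** *Suppose also that $m_\ell\ge D$ and $d_{\rm in}+m_1+\dots+m_{\ell-1}\ge D$. For almost all $\theta$ as above, $(W',b')$ takes the place of $(W_\ell,b_\ell)$ in some equivalent network of the same architecture if and only if*
$$W'=\Lambda W_\ell T,\qquad b'=\Lambda(b_\ell+W_\ell\tau),$$
*with $T$ invertible, $\tau\in\mathbb R^D$, and $\Lambda$ a signed permutation matrix, times a positive diagonal matrix for ReLU.*

See Appendix C for the proofs.

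### 5.3. Transformers

**Theorem 4.** *Fix an architecture (2) with GELU, $d_{\rm in}\ge D$ and $m>D$. For almost all $\theta$, every equivalent $\theta'$ of this architecture satisfies:*

*(a) there is one orthogonal matrix $O$ with $h'_{\ell,t}=Oh_{\ell,t}$ for all $\ell$, $t$ and inputs;*

*(b) $z'_{\ell,t}$ is a fixed signed permutation of $z_{\ell,t}$, and all signs are positive when $\ell<L$.*

Normalization removes the symmetry because the term created by negation is bounded, so no change of basis of the unbounded stream can absorb it. See Appendix D.

### 5.4. Consequences for Unlearning

In [1], the strength of negation is measured by the change in activations. For ReLU, the twin with all neurons negated has hidden activations orthogonal to the original ones in every block and on every input. Its predictions are identical, including those on the forget set. In these networks, activation distance and on/off statistics therefore cannot by themselves certify forgetting.

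## 6. Limitations

Our identifiability results concern exact equality of functions and give no stability bounds. Whether negation is approximately LWOP in normalized transformers remains open. Theorem 2 uses exact GELU and does not cover its tanh approximation or SiLU. Theorem 1 does not cover ResNet-18 blocks, which have spatial convolutions and a ReLU after the addition. We do not claim that fine-tuning finds a twin, and we prove no unlearning guarantee.

## 7. Conclusion

Whether negation can be compensated depends on the architecture. It can destroy information in plain ReLU networks, it is an exact symmetry of generic unnormalized residual networks, and pre-normalization breaks that symmetry in the transformers of Theorem 4. For a regular GELU neuron, its sign is the only thing the function can leave undetermined.

---

# Supplementary Material

## A. Twins

**Proof of Theorem 1.** Let the units of $\theta$ output arbitrary vectors $u_\ell$, and let those of $\theta^s$ output $u_\ell-\Pi_\ell z_\ell$. Suppose $T_{\ell-1}h^s_{\ell-1}=h_{\ell-1}$, which holds for $\ell=1$. Then $z^s_\ell=S_\ell z_\ell$, and
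$$\begin{aligned}T_\ell h^s_\ell&=M_\ell h_{\ell-1}+A_\ell(u_\ell-\Pi_\ell z_\ell)+c_\ell+A_\ell\Pi_\ell b_\ell\\&=h_{\ell-1}+A_\ell u_\ell+c_\ell=h_\ell.\end{aligned}$$
By induction the outputs agree. For $u_\ell=\sigma(z_\ell)$, the ReLU-like identity gives $u_\ell-\Pi_\ell z_\ell=\sigma(S_\ell z_\ell)$, so this is the actual forward pass of $\theta^s$. Finally, $\det M_\ell$ is a polynomial in $\theta$ equal to 1 at $A_\ell=0$, so it is almost everywhere nonzero. ∎

**Action on virtual weights.** Let $S$ and $\Pi$ be the block diagonal matrices formed by the $S_\ell$ and $\Pi_\ell$. The substitution $(z,u)\mapsto(Sz,u-\Pi z)$ turns the linear equations in (3) into equations of the same form. With $K=(I-N\Pi)^{-1}$, their coefficients $\omega^s$ are
$$[P^s\ \beta^s\ N^s]=SK[P\ \beta\ N],\qquad [Q^s\ q^s\ R^s]=[Q\ q\ R]+R\Pi K[P\ \beta\ N].$$
These are polynomials in $\omega$, since $N\Pi$ is nilpotent. The substitution is an involution, so $(\omega^s)^s=\omega$. Since $u$ was arbitrary in the proof above, $\omega(\theta^s)=\omega(\theta)^s$.

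Put $r=\min(d_{\rm in},D)$, so that $\operatorname{rank}P^s\le r$. Call $\omega$ **generic** if, for every $s$:

- **(G1)** any $r$ or fewer rows of $P^s$ are independent, as are any $r+1$ rows of $[P^s\ \beta^s]$;
- **(G2)** no column of $R^s$ vanishes;
- **(G3)** $N^s_{ij}\ne0$ whenever $j$ lies in an earlier block than $i$.

**Lemma 1.** *Genericity is the non-vanishing of a polynomial in $\omega$, and $\omega(\theta)$ is generic for almost all $\theta$.*

*Proof.* For each $s$, take the product of the relevant Gram determinants, squared norms and entries. For $s=(1,\dots,1)$ this is a nonzero polynomial in $\theta$, because the blocks of $P,R,N$ are $W_\ell E$, $UA_\ell$, $W_\ell A_j$, and the biases are free. For any other $s$, choose such a $\theta$ whose twin exists. The conditions indexed by $s$ then hold at $\theta^s$, since $\omega(\theta^s)^s=\omega(\theta)$. So every factor is a nonzero polynomial. ∎

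## B. Proof of Theorem 2

Place the two networks side by side in one graph. Group the units with non-constant pre-activations into classes, according to equality up to sign. Choose one representative pre-activation from each class, say $z_1,\dots,z_k$, and write $\Phi_i=\Phi(z_i)$ and $\varphi_i=\varphi(z_i)$.

Let $F$ be the field generated over $\mathbb R$ by the input coordinates, all gate values, and the $\Phi_i,\varphi_i$. It is closed under the partial derivatives $\partial_\mu=\partial/\partial x_\mu$. Only real constants are killed by all of them.

### B.1. Differential Forms

We use the $F$-vector space $\Omega$ of Kähler differentials of $F$ over $\mathbb R$, with its derivation $\mathrm d:F\to\Omega$. We need three standard facts [19, Ch. 16]:

- The $\mathbb R$-derivations $F\to F$ are exactly the maps $\lambda\circ\mathrm d$, with $\lambda:\Omega\to F$ linear over $F$.
- Elements of $F$ are algebraically independent over $\mathbb R$ if and only if their differentials are $F$-independent.
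- The map $\mathrm d$ extends to the exterior algebra of $\Omega$, with $\mathrm d^2=0$.

These differentials record only algebraic relations. In particular, if $y,e^y\in F$, then
$$\frac{\mathrm de^y}{e^y}-\mathrm dy=0\quad\Longrightarrow\quad y\text{ is constant},\tag{4}$$
because the exponential is not an algebraic function.

Let $\iota_\mu$ denote contraction with $\partial_\mu$. Call $\alpha\in\Omega$ *flat* if $\iota_\mu\alpha=0$ and $\iota_\mu\mathrm d\alpha=0$ for all $\mu$.

**Lemma 2.** *Flat forms that are independent over $\mathbb R$ are independent over $F$.*

*Proof.* Take a shortest relation $\sum g_j\alpha_j=0$, normalized so that $g_1=1$. Applying $\iota_\mu\mathrm d$ gives the shorter relation $\sum(\partial_\mu g_j)\alpha_j=0$. Hence every $g_j$ is constant, a contradiction. ∎

Let $H$ be the real vector space of closed flat forms. It contains $\mathrm de^y/e^y-\mathrm dy$ whenever $y,e^y\in F$, which covers every exponential and logarithm gate. Define
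$$\eta_i=\frac{\mathrm d\varphi_i}{\varphi_i}+z_i\,\mathrm dz_i,\qquad \xi_i=\mathrm d\Phi_i-\varphi_i\,\mathrm dz_i-\Phi_i\eta_i.$$
Every $\iota_\mu$ kills both forms. Direct calculation gives
$$\mathrm d\eta_i=0,\qquad \mathrm d\xi_i=\eta_i\wedge\xi_i.$$
Thus $\eta_i\in H$ and $\xi_i$ is flat. By (4), $\eta_i\ne0$, and $\eta_i=\eta_j$ forces $z_i^2-z_j^2$ to be constant.

**Lemma 3.** *The forms $\xi_1,\dots,\xi_k$ are independent over $\mathbb R$ modulo $H$.*

*Proof.* Suppose $\sum c_i\xi_i\in H$, with $c\neq0$ of minimal support. All sums below run over this support, which we may assume contains 1.

*Reduction to one variable.* Applying $\mathrm d$ gives $\sum c_i\,\eta_i\wedge\xi_i=0$. Let $\lambda$ be a real linear functional on the real span of the $\eta_i$ and $\xi_i$. By Lemma 2 it extends $F$-linearly to $\Omega$. Contracting with $\lambda$ gives
$$\sum c_i\lambda(\eta_i)\,\xi_i=\sum c_i\lambda(\xi_i)\,\eta_i\in H.\tag{5}$$
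By minimality, $\lambda(\eta_i)$ is constant on the support. This holds for every $\lambda$, so all these $\eta_i$ equal $\eta_1$. Choosing $\lambda(\eta_1)=1$ in (5) gives
$$\sum c_i\xi_i=c_0\eta_1\qquad\text{for some }c_0\in\mathbb R.\tag{6}$$

Moreover, $z_i^2=z_1^2+\gamma_i$ and $\varphi_i=e^{-\gamma_i/2}\varphi_1$ for constants $\gamma_i$, with $\gamma_1=0$. These constants are distinct because $z_i\ne\pm z_j$. Put
$$g=\frac{c_0+\sum c_i\Phi_i}{\varphi_1}.$$
Then (6) becomes
$$\mathrm dg=\sum c_ie^{-\gamma_i/2}\,\mathrm dz_i+gz_1\,\mathrm dz_1.$$
Since $z_i\,\mathrm dz_i=z_1\,\mathrm dz_1$, the form $\mathrm dg$ is a multiple of $\mathrm dz_1$. Hence $g$ is algebraic over $\mathbb R(z_1^2)$.

*Monodromy.* Restrict to a segment of inputs on which $z_1$ is strictly monotone and no $z_i$ vanishes. Use $v=z_1^2$ as the variable. Write $\Phi(z)=\frac12+z\chi(z^2)$ with $\chi$ entire. For a constant $c_0'$ and fixed signs, we have shown that
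$$e^{v/2}\Big(c_0'+\sum\pm c_i\sqrt{v+\gamma_i}\;\chi(v+\gamma_i)\Big)$$
is an algebraic function of $v$.

Continue it along a complex loop that winds once around $0$ and around no other $-\gamma_i$. The result is again algebraic, and only the term $i=1$ changes sign. Subtracting shows that $e^{v/2}(\Phi(\sqrt v)-\frac12)$ is algebraic. This is impossible, since it grows exponentially as $v\to+\infty$. ∎

### B.2. From Derivations to Interventions

By Lemmas 2 and 3, a real basis of $H$ together with the $\xi_i$ is $F$-independent. The family stays independent when the $\mathrm dx_\mu$ are added, as contraction with the $\partial_\mu$ shows.

For each $i$, choose an $F$-linear functional equal to 1 on $\xi_i$ and 0 on the rest of this family. The associated derivation $\delta_i$ kills the inputs. It obeys the chain rule at all arithmetic, exponential and logarithm gates, and satisfies
$$\delta_i\varphi_j=-z_j\varphi_j\,\delta_iz_j,\qquad \delta_i\Phi_j=\varphi_j\,\delta_iz_j+\mathbf 1_{i=j}.\tag{7}$$

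**Lemma 4.** *Add $a_i$ to the output of every unit in class $i$. Every polynomial identity among gate values that holds for all inputs at $a=0$ persists, at each input, for all small $a$.*

*Proof.* We first use a different perturbation. Consider a unit of class $i$ whose unperturbed pre-activation is $sz_i$, with $s=\pm1$. On input $z$, let it output $z\Psi$, where $\Psi=\Phi(z)+s\varepsilon_i$. For units outside all classes, put $\Psi=\Phi(z)$.

Let $w(x;\varepsilon)$ list all gate values, the reciprocals of the arguments of logarithms, and each unit's $\Psi$ and $\varphi(z)$. Applying the chain rule along the graph gives polynomial vector fields $X_i$ with $\partial w/\partial\varepsilon_i=X_i(w)$.

By (7) and $\Phi(-z)=1-\Phi(z)$, the derivation $\delta_i$ satisfies the same recursion at $\varepsilon=0$. Thus $\delta_iw=X_i(w)$ there. Iterating, for every polynomial $p$,
$$\partial_{\varepsilon_{i_1}}\cdots\partial_{\varepsilon_{i_j}}\,p(w(x;\varepsilon))\big|_{\varepsilon=0}=\delta_{i_1}\cdots\delta_{i_j}\,p(w(x;0)).$$
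If $p(w(\cdot\,;0))=0$, all these Taylor coefficients vanish. By analyticity the identity persists for small $\varepsilon$.

In particular, the identities $z=sz_i$ within each class persist. Every unit in class $i$ therefore outputs $\sigma(z)+a_i$, where $a_i=\varepsilon_iz_i(x;\varepsilon)$. If no $z_i(x;0)$ vanishes, the map $\varepsilon\mapsto a$ is a local diffeomorphism at $0$. This proves the claim on a dense set of inputs. The Taylor coefficients in $a$ are continuous in $x$, so it holds at all inputs. ∎

**Proof of Theorem 2.** Apply Lemma 4 to $f-f'=0$. Suppose the class of a regular unit of $\mathcal N$ contains no unit of $\mathcal N'$. Then it consists of that unit alone. Intervening on it leaves $f'$ unchanged, hence also $f$, which contradicts regularity. This proves (a).

Distinct regular units lie in distinct classes, so counting gives the bijection in (b). The remaining claims follow from Lemma 4 applied to $f=f'$ and $z'=\pm z$. ∎

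### B.3. Regularity Is Generic

**Lemma 5.** *In architectures (1) and (2) with GELU, all units are regular for almost all $\theta$.*

*Proof.* Everything is analytic in $\theta$, so it suffices to satisfy each condition, for each unit or pair of units, at one $\theta$.

Set all $A_\ell$ and all attention outputs to zero. Any given pre-activation can then be made non-constant. Two distinct units either have separate biases or depend on different tokens, so they can be made different up to sign.

For the gradient condition, let only the column $v$ of $A_\ell$ belonging to the given unit be nonzero, and let the first row of $U$ be $v^\top$. The first output has derivative $|v|^2$ in (1), and $v^\top\nu'(y_{L,t})v$ in (2). The latter is positive because the Jacobian $\nu'$ is positive definite. ∎

Both architectures are analytic in $(x,a)$ everywhere. For them, Theorem 2(b) therefore holds for *all* interventions.

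## C. Residual Networks

The "if" part of Theorem 3 follows from Theorem 1. We prove the converse for $\theta$ with generic virtual weights and with all twins defined.

### C.1. GELU

By Lemma 5 and Theorem 2, after relabeling the units of $\theta'$ we have $z'=Sz$ and $f'=f$ for all $(x,a)$. The unit outputs $u=\sigma(z)+a$ then satisfy $u'=u-\Pi z$. At each input, $u$ takes every value as $a$ varies. Hence $\omega(\theta')$ is a relabeling of $\omega(\theta)^s$.

By (G3), each neuron of block $\ell$ is the $\ell$-th member of a chain of $L$ neurons joined by nonzero entries of $N^s$. In $\theta'$, such a chain must visit the blocks in order. So the relabeling preserves blocks. The twins are distinct because the $z_i$ are nonzero and $z_i\ne\pm z_j$ for $i\ne j$. ∎

### C.2. ReLU with a Generic Competitor

Let $\omega$ and $\omega'$ be generic with the same function $f$, and let $\omega$ be crossing.

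**Local structure.** Fix $x_0$ and put $J=\{i:z_i(x_0)=0\}$. Pass to the $\omega^s$ in which all other pre-activations are negative at $x_0$. This changes no zero set. Near $x_0$,
$$z_i=p_i+\sum_{j\in J}N_{ij}\sigma(z_j)\quad(i\in J),\qquad f=\text{affine}+\sum_{i\in J}R_i\sigma(z_i),\tag{8}$$
where the $p_i$ are affine and vanish at $x_0$. By (G1), their gradients are independent. The triangular map $z_J\mapsto p_J$ is a homeomorphism. Thus the $z_i$, $i\in J$, extend to a piecewise linear chart in which the $Z_i$ are coordinate hyperplanes.

Call $x_0$ *simple* if $|J|=1$ and *double* if $|J|=2$. By (G2), $f$ has a kink at every simple point, and these points are dense in $Z=\bigcup Z_i$. So $Z$ is exactly the set where $f$ is not locally affine. Its complement has $2^{|J|}$ components in a small ball around $x_0$. Consequently $f$ determines the simple and double points.

**The components are determined by $f$.** Consider a double point with $J=\{i,j\}$, where the block of $j$ is not later than that of $i$. Locally,
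$$Z_j=\{p_j=0\},\qquad Z_i=\{p_i+N_{ij}\sigma(p_j)=0\}.$$
There are four half-hyperplanes. The halves of $Z_j$ are coplanar, and those of $Z_i$ lie on opposite sides of $Z_j$. This is the only pairing of the four halves that contains a coplanar pair, so $f$ determines it. By (G3), $Z_i$ bends exactly when $j$ lies in a strictly earlier block.

Let $C$ be a component of some $Z_i$, and let $C^\circ$ be its set of simple and double points. In each chart, $C^\circ$ is a hyperplane with finitely many subspaces of relative codimension at least two removed. Hence $C^\circ$ is connected and dense in $C$. We recover $C$ by starting at one of its simple points, following the pairing through double points, and taking the closure. So $\omega$ and $\omega'$ have the same collection of components.

**Matching neurons.** The components $C_1,\dots,C_n$ are distinct and pairwise intersect. Distinct components of a single zero set are disjoint, so the $C_i$ belong to distinct neurons of $\omega'$. This gives a bijection.

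By the chart, each $C_i\cap C_j$ contains a double point. The bending there determines which block is earlier, or that the blocks are equal. The bijection therefore preserves blocks, and we relabel it as the identity.

**Matching pre-activations.** We prove by induction over blocks that $z_i'=\lambda_iz_i$ with $\lambda_i\ne0$. Let $i$ lie in block $\ell$. Let $V$ be the span of the affine functions and the $\sigma(z_j)$ from earlier blocks. This space is unchanged by negation and rescaling, so by induction it contains both $z_i$ and $z_i'$.

Near a simple point of $C_i$, both functions are non-constant, affine, and vanish on the same hyperplane. So for some $\lambda_i\ne0$, the function $g=z_i'-\lambda_iz_i\in V$ vanishes near that point. It also vanishes on all of $C_i$.

The set of points of $C_i^\circ$ near which $g$ vanishes identically is open. We check that it is closed. By (8), near a limit point $g$ is either affine, or affine plus a multiple of $\sigma(p_j)$ for one earlier neuron $j$. In the first case it vanishes locally. In the second it vanishes on one side of $Z_j$, so it is a multiple of $\sigma(\pm p_j)$. That multiple is zero because $C_i$ has points on both sides. By connectedness, $g$ vanishes near every point of $C_i^\circ$.

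Write $g=\text{affine}+\sum\gamma_j\sigma(z_j)$, and suppose $j$ is the last index with $\gamma_j\ne0$. Then $g$ has a kink at every simple point of $Z_j$. Such points accumulate at a double point of $C_i\cap C_j$, a contradiction. Thus $g$ is affine, and hence zero.

The same kink argument shows that $1$, the input coordinates and all the $\sigma(z_j)$ are linearly independent. The functions $z_i$ and $f$ therefore determine the virtual weights. So $\omega'$ is a permuted and positively rescaled $\omega^s$. The twins are distinct because the $Z_i$ are distinct hypersurfaces.

### C.3. ReLU with an Arbitrary Competitor

We use standard properties of semialgebraic sets [20, §§2.2, 2.8]. They are closed under first-order definitions, they have the same dimension as their Zariski closures, and semialgebraic maps do not increase dimension and preserve it when their fibers are finite.

Let $\mathcal V$ be the set of virtual weights of the architecture. It is a polynomial image of a vector space, so its Zariski closure is irreducible. By Lemma 1, its non-generic part $\mathcal B$ has $\dim\mathcal B<\dim\mathcal V$.

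Write $\omega\sim\omega'$ if the functions agree and corresponding rows of $[P\ \beta\ N]$ have equal norms. This is a semialgebraic equivalence relation. When all rows are nonzero, exactly one positive rescaling achieves prescribed positive row norms, as one sees block by block. Rescaling preserves $\mathcal V$ and $\mathcal B$.

Let $\mathcal C$ be the semialgebraic set of generic $\omega\in\mathcal V$ related to at most $n!\,2^n$ generic points. By C.2, it contains every generic crossing point. The set
$$\{(\omega,\omega')\in\mathcal C\times\mathcal B:\omega\sim\omega'\}$$
has finite fibers over $\mathcal B$. Its projection $\mathcal C_0$ to the first factor thus has dimension less than $\dim\mathcal V$. Some polynomial vanishes on $\mathcal C_0$ but not on all of $\mathcal V$, so $\omega(\theta)\notin\mathcal C_0$ for almost all $\theta$.

Now suppose a generic crossing $\theta$ has a non-generic equivalent $\theta'$. If $[P'\ \beta'\ N']$ has a zero row, lower that neuron's bias by 1. The function is unchanged and (G1) still fails. After rescaling, $\omega(\theta')\sim\omega(\theta)$, so $\omega(\theta)\in\mathcal C_0$.

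Hence, for almost all crossing $\theta$, every equivalent network is generic, and C.2 applies. This completes the proof of Theorem 3. ∎

### C.4. Sufficient Conditions for Crossing

Suppose $d_{\rm in},D\ge2$. Start from $A_1=\dots=A_L=0$, with pairwise independent rows of $P$. For nearby weights, each $z_i$ is an affine function plus one with small Lipschitz constant. Thus $Z_i$ is a graph over a hyperplane, hence connected. On a suitable two-dimensional plane, $(z_i,z_j)$ is an invertible affine map plus a small Lipschitz map. It has a zero by the contraction principle.

Under the second condition of Section 5.2, every block is a homeomorphism of the stream. Since $E$ is onto, every $Z_i$ is nonempty and connected. If $Z_i\cap Z_j=\emptyset$, then $z_i$ has a constant sign $s_i$ on $Z_j$, and $z_j$ has a constant sign $s_j$ on $Z_i$. The open set $\{s_iz_i<0,\ s_jz_j<0\}$ then has empty boundary. It is therefore empty or the whole space, which contradicts the four sign patterns.

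### C.5. Proof of Corollary 1

For sufficiency, apply Theorem 1 in block $\ell$, permute and rescale its neurons, and change stream coordinates by $h=Th'+\tau$.

For necessity, Theorem 3 gives $z_\ell'=\Lambda z_\ell$. The functions $1,x_\mu,\sigma(z_j)$ are linearly independent, by Lemma 4 for GELU and by C.2 for ReLU. For almost all $\theta$, both $[E\ A_1\cdots A_{\ell-1}]$ and $W_\ell$ have rank $D$. So the values of $z_\ell$ affinely span $b_\ell+\operatorname{range}W_\ell$. It follows that
$$\Lambda(b_\ell+\operatorname{range}W_\ell)\subseteq b'+\operatorname{range}W'.$$
The left side has dimension $D$ and the right side at most $D$. They are equal, which gives the stated form. ∎

## D. Proof of Theorem 4

For almost all $\theta$, the following conditions hold:

- all units are regular;
- $E$ and all $A_\ell$ are onto;
- any $D$ rows of $W_\ell$ are independent;
- $A_\ell\Pi W_\ell\ne0$ for every nonzero coordinate projection $\Pi$, so in particular no column of $A_\ell$ vanishes.

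By Theorem 2, the units of $\theta$ and $\theta'$ are matched with $z'=\pm z$ for all inputs $x$ and interventions $a$. Every residual branch is bounded, so, uniformly in $(x,a)$,
$$h_{\ell,t}=Ex_t+\sum_{j<\ell}A_ja_{j,t}+\text{a bounded term}.\tag{9}$$
The same holds for $\theta'$.

Each sublayer is the identity plus a bounded continuous map, and is therefore onto by Brouwer's theorem. Choosing $x,a_1,a_2,\dots$ in turn, we can give all the $h_{\ell,t}$ arbitrary values simultaneously.

**Matching groups.** Call the $m$ units with a common $(\ell,t)$ a *group*. Modulo constants, the pre-activations of a group of $\theta'$ span a space of functions of $(x,a)$ of dimension at most $D$.

Suppose this group is matched with $k_g$ units from each group $g$ of $\theta$. Since the $h_{\ell,t}$ vary freely, that dimension equals $\sum_g\min(k_g,D)$. Because $m>D$, the sum exceeds $D$ unless only one group is involved. So each group $(\ell',t')$ of $\theta'$ is matched with one whole group $(\ell,t)$ of $\theta$.

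**Matching streams.** Suppose $E'v=0$. Moving $x_1$ along $v$ changes no pre-activation of $\theta'$, hence none of $\theta$. Since $W_1$ and $\nu$ are injective, it leaves $h_{1,1}$ fixed. Then (9) gives $Ev=0$. Thus $\ker E'\subseteq\ker E$, so $E'$ is onto and each $h'_{\ell',t'}$ takes all values in $\mathbb R^D$.

For matched groups there is a signed permutation matrix $\Lambda$ with
$$W'_{\ell'}\,\nu(h'_{\ell',t'})+b'_{\ell'}=\Lambda\big(W_\ell\,\nu(h_{\ell,t})+b_\ell\big).$$
The right side spans a $D$-dimensional affine space. Hence $\nu(h'_{\ell',t'})$ is an invertible affine function of $\nu(h_{\ell,t})$. This function maps the open unit ball onto itself, so it is an orthogonal matrix $O$. Since $\nu$ is injective and commutes with $O$, we get $h'_{\ell',t'}=Oh_{\ell,t}$.

A bounded linear function vanishes, so (9) gives
$$E'x_{t'}+\sum_{j<\ell'}A_j'a'_{j,t'}=O\Big(Ex_t+\sum_{j<\ell}A_ja_{j,t}\Big),\tag{10}$$
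where $a'$ is $a$ relabeled by the matching. Therefore $t'=t$ and $E'=OE$. Since $E$ is onto, $O$ is the same for all groups.

The right side of (10) involves exactly $(\ell-1)m$ intervention variables, and the left side at most $(\ell'-1)m$. So $\ell'\ge\ell$. The matching permutes the groups of each token, which forces $\ell'=\ell$. This proves (a) and the first part of (b).

**Excluding negation.** Fix $\ell<L$. By (10) for block $\ell+1$, each column of $A_\ell'$ is $O$ times the matched column of $A_\ell$. Let $\Pi_t$ project onto the units of group $(\ell,t)$ that are matched with a negative sign. Intervene in block $\ell$ only. The identity $\sigma(-z)=\sigma(z)-z$ gives
$$y'_{\ell,t}=O\big(y_{\ell,t}-\Delta_t(x)\big)+\kappa,\qquad \Delta_t(x)=A_\ell\Pi_tz_{\ell,t}(x),$$
where $\kappa=c'_\ell-Oc_\ell$.

Let $G$ and $G'$ be the next attention sublayers, including their shortcuts, and let $O$ and $\kappa$ act on each token. At any fixed $x$, the intervention gives $y_\ell$ any desired value without changing $\Delta(x)$. So $h'_{\ell+1}=Oh_{\ell+1}$ implies
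$$G'\big(Oy-O\Delta(x)+\kappa\big)=O\,G(y)\qquad\text{for all }x,y.$$
For any two inputs $x,\tilde x$, the vector $O(\Delta(x)-\Delta(\tilde x))$ is therefore a period of $G'$. But $G'$ is the identity plus a bounded map, so it has no nonzero period. Hence $\Delta$ is constant.

As $x$ varies, $\nu(h_{\ell,t})$ fills the open unit ball. Thus $A_\ell\Pi_tW_\ell=0$, and so $\Pi_t=0$. ∎
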